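\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\mk}{\mathsf{k}}
\newcommand{\me}{\mathsf{e}}
\newcommand{\mg}{\mathsf{g}}
\newcommand{\mm}{\mathsf{m}}

\begin{document}

\title{Exact controllability of sparse networks with independent links:\\ zero is the most degenerate eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the exact controllability theory, the minimum number $N_D$ of independent inputs of a network with $N$ nodes is the largest geometric multiplicity of an eigenvalue of its coupling matrix $A$. For large sparse networks it is commonly computed as $N-\rank(A)$, on the premise that the maximum is attained at zero. We prove this formula, with probability tending to one, for all random networks in which the pairs of nodes are linked independently, the largest link probability tends to zero, and the expected mean degree is bounded. Links may be directed or undirected, and their weights are arbitrary provided that they are assigned independently of which links are present. For symmetric weights, every nonzero eigenvalue has multiplicity at most $\frac45(N-\rank A)+o(N)$. Under the same assumptions on the links, and with no symmetry required, we also prove that $N_D(M+A)\leqslant N_D(A)+o(N)$ for any deterministic matrix $M$. Thus, among all networks to which such random links can be added, the empty one is asymptotically the hardest to control.

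\medskip
\noindent\textbf{PACS.} 89.75.-k Complex systems -- 02.30.Yy Control theory -- 02.10.Yn Matrix theory
\end{abstract}

\section{Introduction}

A basic question shared by network science and control theory is how many signals must be injected into a large network in order to steer it. For linear dynamics, Kalman's rank condition~\cite{Kalman} decides whether given inputs suffice, but it does not say how few will do. Liu et al.\ answered this question by maximum matchings for directed networks whose weights are free parameters~\cite{LSB}. Yuan et al.\ treated networks with prescribed weights, including undirected and unweighted ones, and showed that the minimum number $N_D$ of independent inputs is the largest geometric multiplicity of an eigenvalue of the coupling matrix~\cite{Yuan}. On the basis of a heuristic argument and simulations, they further proposed that in a large sparse network with few self-loops this eigenvalue is zero, so that one rank computation gives $N_D$. The multiplicity of zero has since been used to find $N_D$ for fractal networks~\cite{Li}. Xu et al.\ pointed out that sparsity alone does not justify the rank formula, and supplied a sufficient condition: the network is undirected and bipartite, and at least one third of its eigenvalues vanish~\cite{Xu}. This settled the cases of deterministic scale-free networks and Cayley trees.

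Random networks usually fall outside this criterion. An Erd\H{o}s--R\'enyi network of mean degree $c>1$ is typically not bipartite, and its fraction of zero eigenvalues decays exponentially in $c$. Nor can the other eigenvalues be neglected, since every totally real algebraic integer occurs with multiplicity proportional to the size of the network~\cite{SalezA}. The eigenvalue zero itself is well understood. Bordenave et al.\ found its limiting multiplicity~\cite{BLS}, Glasgow et al.\ described the rank combinatorially for $c\neq e$~\cite{GKSS}, and van der Hofstad et al.\ extended the limit to arbitrary fixed nonzero symmetric weights and arbitrary fields~\cite{HMZ}. For the other eigenvalues there are numerical results on random trees~\cite{Golinelli}, bounds on the total mass of the spectral peaks~\cite{BSV}, and a formula of Salez that expresses each peak through the geometry of the support of the eigenspace~\cite{SalezB}. The last formula involves infinitely many types of trees when the eigenvalue is nonzero, and it does not compare the peaks with one another. To our knowledge, the rank formula has not been proved for all $c>0$ even in the unweighted Erd\H{o}s--R\'enyi model.

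In this paper, the rank formula is proved for every sparse network with independent links of uniformly small probability, with arbitrary weights assigned independently of the links. No homogeneity is assumed, and the networks need not have a limiting spectrum. We also show that adding such random links to an arbitrary deterministic network gives a system that needs asymptotically no more inputs than the random links alone. Neither result requires a multiplicity to be computed. Instead, we deform one matrix into the other node by node, and show that the expected nullity cannot decrease appreciably along the way.

The exposition proceeds in the following order. First, we recall the exact controllability theory and state the results. Second, we study networks in which a few nodes are pinned at random, and obtain the inequality that controls the deformation. Third, we apply it to sparse random networks and to deterministic networks with random links. Finally, we discuss the role of the assumptions.

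\section{Exact controllability theory}

Let the states of $N$ nodes evolve according to
\begin{equation}
\dot{\bx}=A\bx+B\mathbf{u},
\end{equation}
where $A\in\mathbb{R}^{N\times N}$ is the coupling matrix, $\mathbf{u}$ is the vector of inputs and $B$ is the input matrix. By the Popov--Belevitch--Hautus test~\cite{Hautus}, the system is controllable exactly when $\rank(\lambda I-A,B)=N$ for all $\lambda\in\mathbb{C}$. Write $\nul$ for the dimension of the kernel. The least rank of a matrix $B$ that passes this test is~\cite{Yuan}
\begin{equation}
N_D(A)=\max_{\lambda\in\mathbb{C}}\mu(\lambda),\qquad \mu(\lambda)=\nul(A-\lambda I),
\end{equation}
and $n_D=N_D/N$ is the controllability measure. Here $N_D$ counts independent signals, each of which may act on several nodes. The formula proposed in reference~\cite{Yuan} for sparse networks is
\begin{equation}\label{eq:formula}
N_D(A)=\max\{1,N-\rank(A)\}.
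\end{equation}

We consider the following \emph{networks with independent links}. For $i<j$, let $\zeta_{ij}=\zeta_{ji}\in\{0,1\}$ be independent random variables with means $p_{ij}=p_{ji}$, and put $\zeta_{ii}=p_{ii}=0$. Given arbitrary real numbers $w_{ij}$, set
\begin{equation}\label{eq:model}
A_{ij}=w_{ij}\zeta_{ij}.
\end{equation}
We allow $w_{ij}\neq w_{ji}$, and a link is one-way if just one of these two weights vanishes. Let $0<p\leqslant 1/2$ and $d\geqslant1$ satisfy
\begin{equation}\label{eq:param}
p_{ij}\leqslant p\quad\text{for all }i,j,\qquad \sum_{i,j}p_{ij}\leqslant dN,
\end{equation}
and put
\begin{equation}
\varepsilon=(d^4p)^{1/9}+N^{-1/3}.
\end{equation}
Let $N_0$ be the number of nodes $i$ with $\zeta_{ij}=0$ for all $j$. Since $1-p_{ij}\geqslant e^{-2p_{ij}}$, Jensen's inequality gives $\E N_0\geqslant Ne^{-2d}$. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

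\begin{theorem}\label{thm:gap}
For every network given by equations~\eqref{eq:model} and~\eqref{eq:param},
\begin{equation}\label{eq:gap}
\E\max_{\lambda\neq0}\mu(\lambda)\leqslant \E\mu(0)-\tfrac15\E N_0+C\varepsilon N.
\end{equation}
If $w_{ij}=w_{ji}$ for all $i,j$, then also
\begin{equation}\label{eq:ratio}
\E\max_{\lambda\neq0}\mu(\lambda)\leqslant \tfrac45\,\E\mu(0)+C\varepsilon N.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:formula}
Consider a sequence of such networks with $\varepsilon e^{2d}\to0$, as is the case when $d$ is fixed, $N\to\infty$ and $p\to0$. With probability tending to one,
\begin{equation}\label{eq:whp}
\mu(0)\geqslant\max_{\lambda\neq0}\mu(\lambda)+\tfrac16Ne^{-2d}.
\end{equation}
On this event, equation~\eqref{eq:formula} holds for $A$ and for every real matrix $A'$ with $\rank(A'-A)<\frac1{12}Ne^{-2d}$.
\end{corollary}

\begin{theorem}\label{thm:shift}
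For every network given by equations~\eqref{eq:model} and~\eqref{eq:param}, and every deterministic matrix $M\in\mathbb{R}^{N\times N}$,
\begin{equation}\label{eq:shift}
\E N_D(M+A)\leqslant \E\,[N-\rank(A)]+C\varepsilon N.
\end{equation}
\end{theorem}

The choice $M=0$ shows that equation~\eqref{eq:shift} is sharp up to the error term. All the estimates are uniform in the weights. By conditioning, they therefore hold for random weights that are independent of $(\zeta_{ij})$. This covers any matrix with zero diagonal in which the pairs $(A_{ij},A_{ji})$ are independent and are nonzero with probabilities $p_{ij}$, and in particular directed networks with independent arcs.

Two reductions will be used. The first allows us to treat one value of $\lambda$ at a time. It also turns the theorems into statements that hold with probability tending to one, with errors $o(N)$, whenever $\varepsilon\to0$.

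\begin{lemma}\label{lem:conc}
Let $M$ be deterministic and $m_\lambda=\nul(M+A-\lambda I)$. Then $\E\sup_{\lambda}|m_\lambda-\E m_\lambda|\leqslant3N^{2/3}$.
\end{lemma}

\begin{proof}
Since $A$ takes finitely many values, only finitely many $\lambda$ matter. Put $s=N^{2/3}$ and $m'_\lambda=\max\{m_\lambda-s,0\}$. As $\sum_\lambda m_\lambda\leqslant N$, at most $N/s$ of the $m'_\lambda$ are nonzero. Resampling one of the $N$ independent blocks $(\zeta_{ij})_{j<i}$ changes $A$ by a matrix of rank at most two. It therefore changes at most $2N/s$ of the $m'_\lambda$, each by at most two. The Efron--Stein inequality~\cite{BLM} bounds a variance by half the sum of the mean squared changes under these resamplings, so $\sum_\lambda\Var m'_\lambda\leqslant4N^2/s$. Since $0\leqslant m_\lambda-m'_\lambda\leqslant s$, the required expectation is at most $s+2N/\sqrt{s}$.
\end{proof}

The second reduction removes the hubs. Put
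\begin{equation}\label{eq:delta}
K=(d^5/p)^{1/9}\geqslant1,\qquad \delta=(d^4p)^{1/9},\qquad\text{so that}\qquad d/K=\delta,\quad K^4p=\delta^5 .
\end{equation}
At most $\delta N$ nodes have $\sum_jp_{ij}>K$. Deleting their links changes $A$ by a matrix of rank at most $2\delta N$, and does not decrease $N_0$. Moreover, for a large enough $C$ the theorems are trivial when $\delta>1/4$. In their proofs we may thus assume that
\begin{equation}\label{eq:standing}
\sum_jp_{ij}\leqslant K\quad\text{for every }i,\qquad \delta\leqslant\tfrac14 .
\end{equation}

\section{Pinned networks}\label{sec:pinned}

We need to know how the nullity changes when one node is added. This becomes simple if the neighbours of the node respond to it independently, which can be arranged by a small random perturbation. Pinning variables for this purpose is due, in rank problems, to Coja-Oghlan et al.~\cite{CEGHR}; see also reference~\cite{Montanari}. Its combination with the removal of equations is taken from reference~\cite{HMZ}. The classification of responses below is related to the node types in references~\cite{HMZ,SalezB}. The main new step is Lemma~\ref{lem:stab}.

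Fix a complex $N\times N$ matrix $M$ and indeterminates $z_1,\dots,z_N$. All linear algebra in this section is over the field $\F=\mathbb{C}(z_1,\dots,z_N)$; this does not affect the rank of a complex matrix. Independently of the links, give the nodes independent, identically distributed marks $\xi_i\in\{\mk,\me,\mg\}$, standing for \emph{kept}, \emph{erased} and \emph{generic}. Define
\begin{equation}
H=A+M^\xi,\qquad
M^\xi_{ij}=\begin{cases}
M_{ij},&\xi_i=\xi_j=\mk,\\
z_i,&i=j\text{ and }\xi_i=\mg,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}

Independently of $H$, choose $\eta$ and $\eta'$ independently and uniformly in $[\delta,2\delta]$. Given these, put each node in a set $\cP$ with probability $\eta$ and in a set $\cQ$ with probability $\eta'$, all choices being independent. Nodes of $\cP$ are \emph{pinned} and nodes of $\cQ$ are \emph{released}. Let $n(H)$ be the dimension of the space of solutions of
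\begin{equation}\label{eq:constraints}
x_v=0\quad(v\in\cP),\qquad (H\bx)_v=0\quad(v\notin\cQ).
\end{equation}
Since $|n(H)-\nul H|\leqslant|\cP|+|\cQ|$, we have
\begin{equation}\label{eq:close}
\E\, n(H)=\E\nul H+O(\delta N).
\end{equation}

A \emph{port} is a pair $(\mathbf{r},\mathbf{c})$ of a row vector and a column vector. A node $v$ is identified with the port formed by the $v$th unit vectors. For a list $J$ of $m$ ports, with repetitions allowed, let $L_H(J)\subseteq(\F^2)^m$ be the space of all tuples $(\mathbf{r}_l\bx,t_l)_{l\leqslant m}$ such that
\begin{equation}
x_v=0\quad(v\in\cP),\qquad \Big(H\bx+\sum_lt_l\mathbf{c}_l\Big)_v=0\quad(v\notin\cQ).
\end{equation}
It records which \emph{readings} $\mathbf{r}_l\bx$ can accompany which \emph{sources} $t_l$. We say that a node $v$ is \emph{coupled} to $J$ if $L_H(J,v)\neq L_H(J)\oplus L_H(v)$. Removing a port from a list amounts to setting its source to zero and forgetting its reading. Hence a node that is not coupled to $J$ is not coupled to any sublist of $J$.

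\begin{lemma}\label{lem:pin}
For any fixed square matrix $H$ and any fixed list $J$ of $m$ ports, the expected number of nodes coupled to $J$ is at most $4m/\delta$.
\end{lemma}

\begin{proof}
Write the elements of $\Lambda=L_H(J,v)$ as $(a,a')$ with $a'\in\F^2$. Adding $v$ to $\cP$ replaces $L_H(J)$ by its subspace $\{a:(a,0)\in\Lambda\}$. Adding $v$ to $\cQ$ replaces $L_H(J)$ by the projection of $\Lambda$ on the first factor, which contains $L_H(J)$. Suppose that neither operation changes $L_H(J)$. Then $(a,a')\in\Lambda$ implies $(a,0)\in\Lambda$, so $\Lambda=L_H(J)\oplus\Lambda'$ for some $\Lambda'$. Removing the ports of $J$ shows that $\Lambda'=L_H(v)$. Thus every coupled node changes $\dim L_H(J)$ when it is added to $\cP$ or when it is added to $\cQ$.

Let $D(\eta,\eta')\in[0,2m]$ be the mean of $\dim L_H(J)$ given $\eta,\eta'$. Differentiating the product measure shows that $-\partial_\eta D$ is the sum over $v$ of the mean difference between the dimensions with $v$ unpinned and with $v$ pinned. It is therefore at least the mean number of nodes whose addition to $\cP$ changes the dimension. Its average over $\eta\in[\delta,2\delta]$ is at most $2m/\delta$. The same argument applies to $\partial_{\eta'}D$ and $\cQ$.
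\end{proof}

Let $H^i$ be obtained from $H$ by deleting row and column $i$, with pinned set $\cP\setminus\{i\}$ and released set $\cQ\setminus\{i\}$. Let $\sigma_i$ be the port of $H^i$ with row $(M_{ij}\ind\{\xi_j=\mk\})_{j\neq i}$ and column $(M_{ji}\ind\{\xi_j=\mk\})_{j\neq i}$. Let $J_i$ consist of $\sigma_i$ and the nodes $j$ with $\zeta_{ij}=1$, and let $\mathcal{C}_i$ be the set of nodes coupled to $J_i$ in $H^i$. Finally, let $\cE_i$ be the event that
\begin{equation}\label{eq:split}
L_{H^i}(J_i)=L_{H^i}(\sigma_i)\oplus\bigoplus_{j:\,\zeta_{ij}=1}L_{H^i}(j).
\end{equation}

\begin{lemma}\label{lem:cavity}
We have $\E|\mathcal{C}_i|\leqslant8K/\delta$ and $\Prob(\cE_i^c)\leqslant16pK/\delta$. Furthermore, $L_H(k)=L_{H^i}(k)$ for every node $k\notin\mathcal{C}_i\cup\{i\}$.
\end{lemma}

\begin{proof}
The pair $(H^i,J_i)$ is independent of $(\cP,\cQ)$, and the mean length of $J_i$ is at most $1+K\leqslant2K$. Lemma~\ref{lem:pin} gives the first bound.

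If no neighbour $j$ of $i$ is coupled to $J_i\setminus\{j\}$, the neighbours can be split off one at a time, and $\cE_i$ holds. The event that $j$ is coupled to $J_i\setminus\{j\}$ is independent of $\zeta_{ij}$. Hence
\[
\Prob(\cE_i^c)\leqslant\sum_{j}\frac{p_{ij}}{1-p_{ij}}\,\Prob(\zeta_{ij}=0,\ j\in\mathcal{C}_i)\leqslant2p\,\E|\mathcal{C}_i|.
\]

For the last assertion, note that $x_i$ enters the equations of the other nodes only through sources at the ports of $J_i$. The constraints at $i$ involve only $x_i$ and the readings at these ports. So there is a subspace $U$ such that $L_H(k)$ consists of the $a'$ for which $(a,a')\in L_{H^i}(J_i,k)$ for some $a\in U$. If $k$ is not coupled to $J_i$, this set is $L_{H^i}(k)$, because $0\in U$.
\end{proof}

We now describe the effect of node $i$. A \emph{response} is a subspace $R\subseteq\F^2$, whose elements $(x,y)$ are to be read as a value of $x_i$ and a possible contribution to $(H\bx)_i$. The response \emph{blocks} if $R\subseteq0\times\F$, and \emph{absorbs} if $R\supseteq0\times\F$. If it does neither, it equals $\{(x,gx):x\in\F\}$ for some $g\in\F$, and we call it \emph{regular} with \emph{gain} $g$. Responses are added by the rule
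\[
R\boxplus R'=\{(x,y+y'):(x,y)\in R,\ (x,y')\in R'\}.
\]
A sum blocks exactly when some term blocks, and absorbs exactly when some term absorbs. Otherwise all its terms are regular, and their gains add. The empty sum has gain zero.

The responses of a possible neighbour $j$ and of the mark $\mk$ are
\begin{equation}
\begin{aligned}
R_{ij}&=\{(x,w_{ij}y):(y,w_{ji}x)\in L_{H^i}(j)\},\\
R_{i,\mk}&=\{(x,y+M_{ii}x):(y,x)\in L_{H^i}(\sigma_i)\}.
\end{aligned}
\end{equation}
Let $R_{i,\me}$ and $R_{i,\mg}$ be regular with gains $0$ and $z_i$, respectively, and put
\begin{equation}
S_i=\mathop{\boxplus}_{j:\,\zeta_{ij}=1}R_{ij},\qquad R_i=R_{i,\xi_i}\boxplus S_i .
\end{equation}
By equation~\eqref{eq:split}, on $\cE_i$ the space $R_i$ is precisely the image of the map $\bx\mapsto(x_i,(H\bx)_i)$ on the vectors satisfying the constraints~\eqref{eq:constraints} at all nodes other than $i$. The preimage of $0\times\F$ has dimension $n(H^i)$. If $i\notin\cP\cup\cQ$, the preimage of $\F\times0$ has dimension $n(H)$. Consequently, on $\cE_i\cap\{i\notin\cP\cup\cQ\}$,
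\begin{equation}\label{eq:Delta}
n(H)-n(H^i)=\Delta(R_i),\qquad
\Delta(R)=\begin{cases}
1,&R\text{ is regular with gain }0,\\
-1,&R\text{ both blocks and absorbs},\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
In all cases $|n(H)-n(H^i)|\leqslant1$, since node $i$ adds at most one free variable and one equation.

Call a node $v$ \emph{active} in $H$ if $L_H(v)$ is a line other than the two coordinate axes, and \emph{rigid} if $L_H(v)=0$. The definitions give the following two facts.
\begin{itemize}
\item[(F1)] Pinned or released nodes are never active. On $\cE_i\cap\{i\notin\cQ\}$, the space $L_H(i)$ is $\{(x,-y):(x,y)\in R_i\}$ if $i\notin\cP$, and is the intersection of this space with $0\times\F$ if $i\in\cP$.
\item[(F2)] The response $R_{ij}$ is regular with nonzero gain exactly when $w_{ij}w_{ji}\neq0$ and $j$ is active in $H^i$. If $w_{ij}w_{ji}\neq0$ and $j$ is rigid in $H^i$, then $R_{ij}=0$.
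\end{itemize}

Let $\cF_i$ be generated by $\eta,\eta'$ and all the random choices except those that involve $i$, namely its mark, its links, and its membership of $\cP$ and $\cQ$. Write $\Prob_i$ and $\E_i$ for probability and expectation given $\cF_i$. The responses $R_{ij}$ and $R_{i,\mm}$, for each mark $\mm$, are $\cF_i$-measurable. Introduce the symmetric matrix
\begin{equation}
q_{ij}=\frac{p_{ij}}{1-p_{ij}}\,\ind\{w_{ij}w_{ji}\neq0\},
\end{equation}
whose entries are at most $2p$ and whose row sums are at most $2K$, and set
\begin{equation}
\begin{aligned}
b_i&=\sum_{j\neq i}q_{ij}\ind\{j\text{ is active in }H^i\},&
f_i&=\Prob_i(i\notin\cQ,\ R_i\text{ is regular}),\\
o_i&=\sum_{j\neq i}q_{ij}\ind\{j\text{ is rigid in }H^i\},&
\nu_i&=\Prob_i(R_i\text{ has nonzero gain}\mid R_i\text{ is regular}),
\end{aligned}
\end{equation}
with $\nu_i=0$ if $f_i=0$. Rigidity starts at pinned nodes and spreads along two-way links. The regular nodes have escaped it, so they should form a subcritical part of the network and have few active neighbours. The next lemma makes this precise.

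\begin{lemma}\label{lem:stab}
For every matrix $M$ and every distribution of the marks,
\begin{equation}\label{eq:stab}
\E\sum_if_i\,(b_i^2-\nu_i^2)\leqslant O(\delta N).
\end{equation}
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{eq:local}
\begin{aligned}
\Prob_i(i\text{ is active in }H)&\leqslant f_i\nu_i+\Prob_i(\cE_i^c),\\
\Prob_i(i\text{ is rigid in }H)&\geqslant f_i(o_i+\delta)-\Prob_i(\cE_i^c).
\end{aligned}
\end{equation}
The first line follows from (F1). For the second, consider the event that $i\in\cP\setminus\cQ$ and $R_i$ is regular. Its conditional probability is $\eta f_i\geqslant\delta f_i$. For each $j$ contributing to $o_i$, consider also the event that $i\notin\cQ$, $\zeta_{ij}=1$, and all terms of $R_i$ other than $R_{ij}=0$ are regular. Its conditional probability is $q_{ij}f_i$, and it forces $R_i=0$. These events are disjoint, and on $\cE_i$ each of them makes $i$ rigid. This proves equation~\eqref{eq:local}.

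Next we replace indicators by their conditional probabilities. Fix one of the two properties, active or rigid. Let $Y_k$ indicate that $k$ has this property in $H$, and, for $j\neq k$, let $Y_k^j$ indicate that it has the property in $H^j$. Put
\[
X_k=Y_k-\E_kY_k,\qquad X_k^j=Y_k^j-\E_kY_k^j .
\]
Given $\eta,\eta'$, the underlying measure is a product measure, so $X_k^j$ is $\cF_j$-measurable. Since $\E_jX_j=0$, it follows that $\E X_jX_k^j=0$. Using $|X_j|\leqslant1$ and Lemma~\ref{lem:cavity}, we get
\[
|\E X_jX_k|\leqslant\E|X_k-X_k^j|\leqslant2\,\Prob(k\in\mathcal{C}_j),
\]
and therefore
\begin{equation}\label{eq:var}
\E\Big(\sum_jq_{ij}X_j\Big)^2\leqslant2p\sum_jq_{ij}\big(1+2\,\E|\mathcal{C}_j|\big)=O(pK^2/\delta).
\end{equation}
Lemma~\ref{lem:cavity} also gives
\begin{equation}\label{eq:small}
\E\sum_{j\neq i}q_{ij}|Y_j-Y_j^i|=O(pK/\delta),\qquad
\E\sum_jq_{ij}\Prob_j(\cE_j^c)=O(pK^2/\delta).
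\end{equation}
By equation~\eqref{eq:delta}, $(pK^2/\delta)^{1/2}=\delta^2/K\leqslant1$. Equations~\eqref{eq:local}--\eqref{eq:small} thus provide random variables $\omega_i\geqslant0$, with $\E\omega_i=O(\delta^2/K)$, such that
\begin{equation}\label{eq:self}
b_i\leqslant\sum_jq_{ij}f_j\nu_j+\omega_i,\qquad
\sum_jq_{ij}f_j(o_j+\delta)\leqslant o_i+\omega_i .
\end{equation}

We finish as in Schur's test for the norm of a nonnegative matrix. Put
\[
s_j=f_j(o_j+\delta),\qquad h_j=\frac{f_j\nu_j^2}{o_j+\delta}\leqslant\frac1\delta,
\]
so that $s_jh_j=(f_j\nu_j)^2$. Since $b_i\leqslant2K$ and $(qh)_i\leqslant2K/\delta$, equation~\eqref{eq:self} and the Cauchy--Schwarz inequality give
\[
b_i^2\leqslant\Big(\sum_jq_{ij}f_j\nu_j\Big)^2+4K\omega_i
\leqslant(qs)_i(qh)_i+4K\omega_i\leqslant o_i(qh)_i+\frac{6K}{\delta}\omega_i .
\]
Multiply by $f_i\leqslant1$ and sum. By the symmetry of $q$ and equation~\eqref{eq:self} again,
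\[
\sum_if_io_i(qh)_i\leqslant\sum_is_i(qh)_i=\sum_jh_j(qs)_j\leqslant\sum_jf_j\nu_j^2+\frac1\delta\sum_j\omega_j .
\]
Hence $\sum_if_i(b_i^2-\nu_i^2)\leqslant(7K/\delta)\sum_i\omega_i$, and the right-hand side has expectation $O(\delta N)$.
\end{proof}

We record two formulas for use in the next sections. Let the mark probabilities $\alpha_\mm(t)$ be affine functions of $t\in[0,1]$, and let $\phi(t)=\E\,n(H)$, which is a polynomial in $t$. Differentiating the product measure gives $\phi'(t)=\sum_i\sum_\mm\alpha'_\mm\,\E[n(H)\mid\xi_i=\mm]$. We may subtract $n(H^i)$ inside the expectation, because it does not depend on $\xi_i$ and $\sum_\mm\alpha'_\mm=0$. The event $\cE_i\cap\{i\notin\cP\cup\cQ\}$ does not depend on $\xi_i$ either, and it fails with probability $O(\delta)$. Thus equation~\eqref{eq:Delta} yields
\begin{equation}\label{eq:deriv}
\phi'(t)=\E\sum_iD_i+O(\delta N),\qquad
D_i=\sum_\mm\alpha'_\mm\,\E_i\Delta(R_{i,\mm}\boxplus S_i).
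\end{equation}

Finally, let $\Sigma_i=\sum_jg_{ij}\zeta_{ij}$, where $j$ runs over the nodes for which $R_{ij}$ is regular with a nonzero gain $g_{ij}$. By (F2), the sum of $p_{ij}/(1-p_{ij})$ over these nodes is $b_i$. Whether $S_i$ is regular depends only on the remaining links of $i$. Hence, for $a\in\F$,
\begin{equation}\label{eq:gain}
\Prob_i(S_i\text{ is regular with gain }a)=u_i\,\pi_i(a),
\end{equation}
where $u_i=\Prob_i(S_i\text{ is regular})$ and $\pi_i(a)=\Prob_i(\Sigma_i=a)$.

\section{Sparse random networks}

A random sum with few terms is more likely to vanish than to take a prescribed nonzero value. We need this fact in a form that matches Lemma~\ref{lem:stab}.

\begin{lemma}\label{lem:sum}
Let $\Sigma=\sum_jg_j\zeta_j$ be a finite sum, where the $g_j\in\F$ are nonzero and the $\zeta_j\in\{0,1\}$ are independent with means $p_j<1$. Put $b=\sum_jp_j/(1-p_j)$. For $a\neq0$, $\theta\in[\frac45,1]$ and $t\in[0,1]$, let
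\[
\pi=\Prob(\Sigma=a),\qquad \pi'=\theta\,\Prob(\Sigma=0),\qquad \nu=1-(1-t)\pi-t\pi' .
\]
Then $2(\pi-\pi')\leqslant b^2-\nu^2$.
\end{lemma}

\begin{proof}
If $\Sigma=a$, some $\zeta_j$ equals one. Hence
\[
\pi\leqslant\sum_j\Prob(\zeta_j=1,\ \Sigma=a)
=\sum_j\frac{p_j}{1-p_j}\,\Prob(\zeta_j=0,\ \Sigma=a-g_j)\leqslant b(1-\pi).
\]
Also $\Prob(\Sigma=0)\geqslant\prod_j(1-p_j)\geqslant e^{-b}$. Using $e^x\geqslant1+x$ and $\ln(12/5)=0.8754\ldots>7/8$, we obtain
\[
\pi\leqslant\frac{b}{1+b}\leqslant\frac{1+b}{4},\qquad
\pi'\geqslant\frac13e^{\ln(12/5)-b}\geqslant\frac58-\frac b3 .
\]
The quantity $2(\pi-\pi')+\nu^2-b^2$ is convex in $t$. Its values at $t=0$ and $t=1$ are, respectively,
\begin{align*}
1+\pi^2-2\pi'-b^2&\leqslant-\tfrac1{48}\,(45b^2-38b+9),\\
2\pi+(2-\pi')^2-3-b^2&\leqslant-\tfrac1{576}\,(512b^2-816b+351).
\end{align*}
Both quadratics in parentheses have negative discriminant, so both values are negative.
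\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix $\lambda\in\mathbb{C}\setminus\{0\}$. In Section~\ref{sec:pinned} take $M=-\lambda I$ and
\begin{equation}
(\alpha_\mk,\alpha_\me,\alpha_\mg)=\big(1-t,\ \tfrac45t,\ \tfrac15t\big).
\end{equation}
The row and column of $\sigma_i$ vanish, so the responses $R_{i,\mk}$, $R_{i,\me}$ and $R_{i,\mg}$ are all regular, with gains $-\lambda$, $0$ and $z_i$. The event $\Delta(R_{i,\mm}\boxplus S_i)=-1$ is therefore the same for the three marks, and its contributions to $D_i$ cancel. The entries of $H^i$ lie in the subfield $\mathbb{C}(z_j:j\neq i)$, and hence so do the gains $g_{ij}$. In particular, $\pi_i(-z_i)=0$. Equation~\eqref{eq:gain} now gives
\[
D_i=u_i\big(\tfrac45\pi_i(0)-\pi_i(\lambda)\big),\qquad
f_i=(1-\eta')u_i,\qquad
\nu_i=1-(1-t)\pi_i(\lambda)-\tfrac45t\,\pi_i(0).
\]
By Lemma~\ref{lem:sum} with $\theta=4/5$,
\begin{equation}\label{eq:key}
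2(1-\eta')D_i\geqslant-f_i(b_i^2-\nu_i^2).
\end{equation}
Since $D_i=O(1)$ and $\eta'\leqslant2\delta$, equations~\eqref{eq:stab} and~\eqref{eq:deriv} imply that $\phi'(t)\geqslant-O(\delta N)$. We integrate over $t\in[0,1]$ and use equation~\eqref{eq:close} to obtain
\begin{equation}\label{eq:compare}
\E\nul(A-\lambda I)\leqslant\E\nul(A+Z)+O(\delta N).
\end{equation}
Here $Z$ is diagonal with entries $z_i\ind\{i\in\Gamma\}$, and $\Gamma$ is a random set, independent of $A$, that contains each node with probability $1/5$.

The matrices $A$ and $A+Z$ split into a block on the $N_0$ nodes without links and a block on the other nodes. On the first block, each node of $\Gamma$ lowers the nullity by one. On the second block the nullity does not increase, because a minor that is nonzero at $z=0$ is a nonzero polynomial. Thus
\begin{equation}\label{eq:iso}
\E\nul(A+Z)\leqslant\E\mu(0)-\tfrac15\E N_0 .
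\end{equation}

Suppose now that $A$ is symmetric, and let $(A+Z)\bx=0$ with $\bx\in\F^N$. For $i\in\Gamma$, differentiate this identity with respect to $z_i$ and multiply on the left by $\bx^{\mathrm T}$. As $\bx^{\mathrm T}(A+Z)=0$, the result is $x_i^2=0$. Hence $\bx$ vanishes on $\Gamma$ and lies in $\ker A$. Choose a set $T$ of $\mu(0)$ nodes, depending only on $A$, such that a vector of $\ker A$ is determined by its coordinates in $T$. Then $\nul(A+Z)\leqslant|T\setminus\Gamma|$, and so
\begin{equation}\label{eq:sym}
\E\nul(A+Z)\leqslant\tfrac45\,\E\mu(0).
\end{equation}
Equations~\eqref{eq:compare}--\eqref{eq:sym} bound $\E\mu(\lambda)$ uniformly in $\lambda\neq0$. Lemma~\ref{lem:conc} moves the maximum inside the expectation, at a cost of at most $3N^{2/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:formula}]
Put $\Xi=\sup_\lambda|\mu(\lambda)-\E\mu(\lambda)|$. By equation~\eqref{eq:gap}, for all $\lambda\neq0$,
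\[
\mu(0)-\mu(\lambda)\geqslant\tfrac15Ne^{-2d}-C\varepsilon N-2\Xi .
\]
Lemma~\ref{lem:conc} gives $\E\Xi\leqslant3\varepsilon N=o(Ne^{-2d})$, so equation~\eqref{eq:whp} follows from Markov's inequality. Passing from $A$ to $A'$ changes each multiplicity by at most $\rank(A'-A)$. Under the stated bound, zero therefore remains the unique eigenvalue of largest multiplicity.
\end{proof}

Corollary~\ref{cor:formula} applies directly to Erd\H{o}s--R\'enyi networks of any fixed mean degree and to stochastic block models with link probabilities of order $1/N$. It also applies to spatial networks of bounded expected mean degree whose independent links are spread over a growing range, so that $p\to0$.

The allowance for perturbations covers a small fraction of self-loops, as in the proposal of reference~\cite{Yuan}. It also covers scale-free networks of the Chung--Lu type~\cite{CL}, where
\[
p_{ij}=\min\Big\{1,\ a_ia_j\Big/\sum_ka_k\Big\}
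\]
for nonnegative numbers $a_k$ whose mean is bounded above and away from zero. Link probabilities between hubs need not be small here. However, the number of nodes with $a_i>N^{1/4}$ is at most of order $N^{3/4}$, and all probabilities among the other nodes are at most of order $N^{-1/2}$. We apply the corollary without the links of these hubs, and restore those links as a perturbation of rank $o(N)$. Hence equation~\eqref{eq:formula} holds with probability tending to one, in particular for every power-law exponent greater than two.

\section{Deterministic networks with random links}

We now replace $-\lambda I$ by an arbitrary matrix. It may be dense, and its graph may have many short cycles. The results of Section~\ref{sec:pinned} still apply, because all the deterministic links of a node have been collected in the single port $\sigma_i$.

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
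It is enough to show, under the assumptions~\eqref{eq:standing}, that every complex matrix $M$ satisfies
\begin{equation}\label{eq:anderson}
\E\nul(M+A)\leqslant\E\nul A+O(\delta N).
\end{equation}
Indeed, we can then apply this to each $M-\lambda I$ and use Lemma~\ref{lem:conc}.

Take $(\alpha_\mk,\alpha_\me,\alpha_\mg)=(1-t,t,0)$, so that $H=M+A$ at $t=0$ and $H=A$ at $t=1$. Then
\[
D_i=\E_i\big[\Delta(S_i)-\Delta(R_{i,\mk}\boxplus S_i)\big].
\]
We claim that equation~\eqref{eq:key} again holds. There are two cases, and $\cF_i$ determines which of them occurs.

Suppose first that $R_{i,\mk}$ is regular with gain $g\neq0$. By equation~\eqref{eq:gain},
\[
D_i=u_i\big(\pi_i(0)-\pi_i(-g)\big),\qquad f_i=(1-\eta')u_i,\qquad
\nu_i=1-(1-t)\pi_i(-g)-t\,\pi_i(0).
\]
The claim follows from Lemma~\ref{lem:sum} with $\theta=1$.

Suppose instead that $R_{i,\mk}$ has gain zero or is not regular. If it has gain zero, then $D_i=0$. If it is not regular, then $\Delta(R_{i,\mk}\boxplus S_i)$ is never positive, and it equals $-1$ whenever $\Delta(S_i)=-1$. So $D_i\geqslant0$ in both situations. Moreover, whenever $R_i$ is regular, the term $R_{i,\xi_i}$ has gain zero. Hence
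\[
\nu_i\leqslant\Prob_i(\Sigma_i\neq0)\leqslant b_i
\]
by the union bound. The right-hand side of equation~\eqref{eq:key} is then nonpositive, which proves the claim.

Equations~\eqref{eq:stab} and~\eqref{eq:deriv} give $\phi'(t)\geqslant-O(\delta N)$, as before. Integration and equation~\eqref{eq:close} yield equation~\eqref{eq:anderson}.
\end{proof}

Equation~\eqref{eq:anderson} says that no deterministic shift makes a sparse random matrix appreciably more singular. It may be viewed as a counterpart, for the rank, of Anderson's inequality for shifts of symmetric unimodal distributions~\cite{Anderson}.

The bound is explicit for uniformly placed links. Let $p_{ij}=c/N$ for $i\neq j$, with $c>0$ fixed, and let the weights be deterministic, symmetric and nonzero. By Theorem~1.2 of reference~\cite{HMZ}, which extends the unweighted result of reference~\cite{BLS}, $\mu(0)/N$ converges in probability to
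\begin{equation}
\rho(c)=\max_{0\leqslant x\leqslant1}\Big\{e^{-ce^{-cx}}+(1+cx)e^{-cx}-1\Big\}.
\end{equation}
Theorem~\ref{thm:shift} and Lemma~\ref{lem:conc} then show that, for any sequence of deterministic matrices $M$, with probability tending to one,
\begin{equation}
n_D(A)=\rho(c)+o(1),\qquad n_D(M+A)\leqslant\rho(c)+o(1).
\end{equation}
This includes small-world networks formed by adding independent uniform shortcuts to a lattice. It also includes the networks of reference~\cite{Xu}. With branching parameter $b$, the deterministic scale-free networks have $n_D=(b-1)/(b+1)$ and large Cayley trees have $n_D\to(b-2)/b$, both close to one when $b$ is large. After random links of mean degree $c=e$ are added, both satisfy $n_D\leqslant\rho(e)+o(1)$, where $\rho(e)=3/e-1\approx0.104$, whatever the value of $b$.

\section{Discussion and conclusions}

Neither the independence of the links nor a restriction on their probabilities can simply be dropped. In a uniformly random perfect matching, each pair is linked with probability $1/(N-1)$ and the mean degree is one. With unit weights, however, $\mu(0)=0$ and $N_D=\mu(1)=N/2$. If instead $N/2$ fixed disjoint pairs are linked independently with probability $p$, then $\mu(1)/N\to p/2$ and $\mu(0)/N\to1-p$. Equation~\eqref{eq:formula} then fails for $p>2/3$.

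The constant $4/5$ in equation~\eqref{eq:ratio} has not been optimized, but it cannot be replaced by $1/7$. In the unweighted Erd\H{o}s--R\'enyi network with $c=1$, isolated links alone give $\mu(1)\geqslant(e^{-2}/2+o(1))N$, whereas $\rho(1)=0.4559\ldots$. The ratio of these two constants exceeds $0.148$.

Our bounds are robust to the link weights in the following sense. They involve no condition on the sizes or signs of the weights, or on algebraic relations among them. The weights must, however, be assigned without knowledge of which links are present, and we make no claim about weights chosen afterwards. The theorems also concern the whole network. We have not proved the corresponding statements for its giant component alone, or for models with dependent links such as preferential attachment.

In summary, the rank formula of the exact controllability theory holds, with probability tending to one, for all networks with independent links of vanishing probability, bounded expected mean degree and weights independent of the links. For symmetric weights, zero dominates every other eigenvalue by a universal factor, up to $o(N)$. The nullity of the random links also bounds, up to $o(N)$, the number of inputs needed by any deterministic network to which they are added. The best value of the universal factor remains to be determined.

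\begin{thebibliography}{99}
\bibitem{Kalman} R.E. Kalman, J. Soc. Ind. Appl. Math. Ser. A Control \textbf{1}, 152 (1963)
\bibitem{LSB} Y.-Y. Liu, J.-J. Slotine, A.-L. Barab\'asi, Nature \textbf{473}, 167 (2011)
\bibitem{Yuan} Z. Yuan, C. Zhao, Z. Di, W.-X. Wang, Y.-C. Lai, Nat. Commun. \textbf{4}, 2447 (2013)
\bibitem{Li} J. Li, Z. Yuan, Y. Fan, W.-X. Wang, Z. Di, Europhys. Lett. \textbf{105}, 58001 (2014)
\bibitem{Xu} M. Xu, C.-Y. Xu, H. Wang, C.-Z. Deng, K.-F. Cao, Eur. Phys. J. B \textbf{88}, 168 (2015)
\bibitem{SalezA} J. Salez, J. Combin. Theory Ser. B \textbf{111}, 249 (2015)
\bibitem{BLS} C. Bordenave, M. Lelarge, J. Salez, Ann. Probab. \textbf{39}, 1097 (2011)
\bibitem{GKSS} M. Glasgow, M. Kwan, A. Sah, M. Sawhney, \emph{The exact rank of sparse random graphs}, arXiv:2303.05435
\bibitem{HMZ} R. van der Hofstad, N. M\"uller, H. Zhu, \emph{The rank of sparse symmetric matrices over arbitrary fields}, arXiv:2301.12978
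\bibitem{Golinelli} O. Golinelli, \emph{Statistics of delta peaks in the spectral density of large random trees}, arXiv:cond-mat/0301437
\bibitem{BSV} C. Bordenave, A. Sen, B. Vir\'ag, J. Eur. Math. Soc. \textbf{19}, 3679 (2017)
\bibitem{SalezB} J. Salez, J. Eur. Math. Soc. \textbf{22}, 345 (2020)
\bibitem{Hautus} M.L.J. Hautus, Proc. K. Ned. Akad. Wet. Ser. A \textbf{72}, 443 (1969)
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, \emph{Concentration Inequalities} (Oxford University Press, Oxford, 2013), Theorem 3.1
\bibitem{CEGHR} A. Coja-Oghlan, A.A. Erg\"ur, P. Gao, S. Hetterich, M. Rolvien, Random Struct. Algorithms \textbf{62}, 68 (2023)
\bibitem{Montanari} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385 (2008)
\bibitem{CL} F. Chung, L. Lu, Proc. Natl. Acad. Sci. USA \textbf{99}, 15879 (2002)
\bibitem{Anderson} T.W. Anderson, Proc. Amer. Math. Soc. \textbf{6}, 170 (1955)
\end{thebibliography}

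\end{document}
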